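# Local Signal Adaptivity: An Exponential Separation from Arbitrary Kernels in Classification Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Karp, Winston, Li and Singh proposed that convolutional networks beat kernels because they learn to find a local signal and threshold out the background. Their lower bound concerns one tangent kernel of constant width, and they single out a bound against arbitrary kernels in 0-1 loss as the hard problem. We prove exponential bounds of this kind. Our images consist of one noisy signal patch among $k-1$ fainter distractors. A one-filter CNN trained by SGD reaches error $1/k$ in polynomial time. In contrast, every linear predictor with $2^{k^{1/40}}$ fixed features, and every kernel method with that many samples, has error $1/2-o(1)$ in each of two cases. In the first, each receptive field covers a vanishing fraction of the image, and the weights are arbitrary real numbers. In the second, the features or kernel are unrestricted, and the weights carry an exponentially small relative error. Nothing is assumed about the training algorithm, loss, norms or symmetries. We show that a successful classifier yields a bounded *ratio* of low-rank matrices that detects the signal. We then rule out such ratios using a recent geometric theorem on tensors.

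## 1 Introduction

A theory of why neural networks classify images better than kernels should measure classification error, and it should apply to a kernel designed for the task. These two requirements are hard to meet together. Lower bounds for arbitrary kernels usually concern the squared or hinge loss. They leave open that the kernel predicts the right *sign* on most inputs.

Karp et al. [2021] proposed *local signal adaptivity* (LSA) as the source of the advantage: a network learns a filter and a threshold that silence all patches but the informative one. They proved that a one-filter CNN learns such a task while its convolutional neural tangent kernel (CNTK) with $O(1)$ channels cannot represent it. They asked for an extension to infinite width. They also suggested that an extension to all kernels would probably have to give up classification for regression. We obtain both extensions in classification error, the second under a mild condition on numerical precision.

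**Our setting:** We keep the network, loss, SGD update and Gaussian noise level of Karp et al. We add pixel noise to the signal patch and faint copies of the pattern to the background. Some change is necessary, because a small fixed feature map solves the original task exactly (Section 3).

**Our result:** SGD learns this task in polynomial time (Theorem 1). Fixed-feature models stay at chance up to exponential size, even if their weights are chosen with knowledge of the hidden pattern. For features with local receptive fields this holds for all real weights (Theorem 2). It covers the CNTK of this network at any width, including infinite width. For completely arbitrary features and kernels, it holds unless the prediction depends on a cancellation of polynomially many leading bits (Theorem 3). We do not settle the case of global features combined with such cancellation.

**Why the signal's locality matters:** The difficulty with 0-1 loss is that the magnitude of a score can vary arbitrarily between inputs. A local signal gives us a way around this. Negating the part of the image that contains the signal must change the prediction, and negating another part must not. Comparing these changes locates the signal, and the comparison is a ratio, so the unknown magnitude cancels.

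## 2 Related work

**Finding a local signal.** Lahoti et al. [2024] use a noisy-signal version of the LSA distribution to separate convolutional, locally connected and fully connected networks. Barnfield et al. [2025] separate attention from classifiers that are linear in the raw input on a similar task. Neither treats arbitrary feature maps.

**Classification vs. regression.** Bounds for arbitrary kernels or features are known for the squared loss [Allen-Zhu and Li, 2019, Yehudai and Shamir, 2019, Kamath et al., 2020] and the hinge loss [Daniely and Malach, 2020]. Results for classification error, such as Wei et al. [2019] and Refinetti et al. [2021], treat particular kernels. Barzilai [2026] separates gradient-trained networks from all feature maps that represent a class *exactly*. Exact representation can require exponentially more features than small error does. Kamath et al. [2020] prove this and, building on Alman and Williams [2017], relate general 0-1 lower bounds to lower bounds for depth-two threshold circuits.

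**Matrix rigidity.** The closest work is Wunderlich [2026]. Using a geometric theorem of OpenAI [2026], he shows that an integer matrix with nonzero entries, rank $r$ and largest entry $U$ that agrees in sign with two thirds of the $2^n\times2^n$ Hadamard matrix has $\log(2+r)\log(2+U)=\Omega(\sqrt n)$. He deduces a margin lower bound for parities. The dependence on $U$ prevents an application to unrestricted weights. Our Lemma 3 bounds ratios of real low-rank matrices with no dependence on the size of the entries. Its proof follows his scheme, including his multiplicity cutoff and tensor networks. It replaces his modular approximation of reciprocals with an exact identity.

**Other ideas we use.** Extracting a rational function from a sign representation of a composed function is an idea of Sher stov [2013], developed there for exact representation. Our SGD analysis uses a perceptron-type argument, as in Brutzkus et al. [2018].

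## 3 Problem setup

**Relevant problem parameters.** An image $X$ consists of patches $X_1,\dots,X_k\in\mathbb R^d$, and $\mathbf w_\star\in\mathbb R^d$ is an unknown unit vector. We take $k$ large and set
$$\sigma=\log k/\sqrt k,\qquad \gamma=k^{-1/4},\qquad d=k^8 .$$
We have not optimized any exponent.

**Data distribution.** To sample $(X,y)\sim\mathcal D$, draw $y\in\{\pm1\}$ and $i^\star\in[k]$ uniformly. Set $a_{i^\star}=y$, and draw the other contrasts $a_i$ independently and uniformly from $[-(1-\gamma),1-\gamma]$. Then
$$X_i=a_i\mathbf w_\star+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I_d)\ \text{ independently}.$$
We call the patches $i\ne i^\star$ *distractors*.

**Remark.** Both changes to the original model matter. If the signal patch is noiseless, the $d$ features $\sum_iX_i\mathbb 1\{\|X_i\|=1\}$ classify perfectly. If it is noisy but the distractor contrasts are zero, the score $\sum_i\langle\mathbf w_\star,X_i\rangle^3$ uses $d^3$ features and has vanishing error, since its background variance is at most $15k\sigma^6\to0$.

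**CNN architecture.** As in Karp et al. [2021],
$$f_{\mathbf w,b}(X)=\sum_{i=1}^k\phi_b(\langle\mathbf w,X_i\rangle),\qquad \phi_b(x)=\mathrm{ReLU}(x+b)-\mathrm{ReLU}(-x+b).$$
Put $\tau=1-\gamma/2$. With $(\mathbf w,b)=(\mathbf w_\star,-\tau)$, only the signal patch survives the threshold, except with exponentially small probability.

**Training algorithm.** Start from $b_0=0$ and $\mathbf w_0\sim\mathcal N(0,\sigma_0^2I_d)$. At each step compute the gradient $(\hat g_{\mathbf w},\hat g_b)$ of the logistic loss on a fresh mini-batch, and update
$$\mathbf w\leftarrow\mathbf w-\eta\hat g_{\mathbf w},\qquad b\leftarrow b-(\eta/k)\hat g_b .$$
Return one of the iterates $f_1,\dots,f_T$ uniformly at random.

**Additional notation.** We write $\mathrm{err}(f)=\Pr[yf(X)\le0]$ and set $\mathrm{sign}(0)=0$. Logarithms are base two, and implied constants are absolute unless stated otherwise. The Hadamard matrix is $H_n(x,x')=(-1)^{x\cdot x'}$ for $x,x'\in\{0,1\}^n$.

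## 4 Neural network results

**Theorem 1.** *Let $\eta=k^{-3}$ and $T=k^8$. There are $\sigma_0=1/\mathrm{poly}(k)$ and a batch size $\mathrm{poly}(k)$ such that, for all large $k$ and every unit vector $\mathbf w_\star$, with probability at least $1-e^{-k}$,*
$$\frac1T\sum_{t=1}^T\mathrm{err}(f_t)\le\frac1k .$$

The proof is in Appendix A. It rests on one observation.

**Lemma 1** (Sketched). *Along the trajectory, moving in the direction $(\mathbf w_\star,-\tau)$ decreases the loss at rate $\Omega(\gamma\cdot\mathrm{err}(f_t))$, up to a negligible term.*

**Progress from thresholding.** This direction raises the signal's activation and shrinks the distractors' activations. So the potential $\langle\mathbf w,\mathbf w_\star\rangle-k\tau b$ grows in proportion to the accumulated error.

**Provable efficiency.** The network is homogeneous, which limits the parameter norm to order $\sqrt t$ after $t$ steps. The accumulated error therefore also grows at most like $\sqrt t$.

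## 5 Kernel results

Let $\mathbf w_\star$ be uniform on the sphere, and let $Z_1,\dots,Z_N$ be independent labeled examples from $\mathcal D$. A **fixed-feature model of size $N$** is a score
$$f(X)=\sum_{j=1}^N\theta_j\,\varphi_j(Z_j,X).$$
The $\varphi_j$ are any measurable real functions that do not depend on $\mathbf w_\star$. The weights $\theta$ are any measurable function of $\mathbf w_\star$, all the examples, and auxiliary randomness.

This covers every $N$-dimensional feature map, by ignoring $Z_j$. It covers every kernel method with $N$ samples, by taking $\varphi_j(Z_j,X)=K(X^{(j)},X)$. Random features are covered by conditioning on their randomness. Errors in this section are averaged over $\mathbf w_\star$ and the sample, so each lower bound also holds for some fixed $\mathbf w_\star$.

**Theorem 2** (Local features, arbitrary weights). *Let $f$ be a fixed-feature model of size $N\le2^{k^{1/40}}$.*

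*(a) Let $2\le q\le k^{1/40}$. Suppose each $\varphi_j(Z_j,\cdot)$ is a sum of functions that each depend on at most $\lfloor k/(2q)\rfloor$ consecutive patches. Then*
$$\mathrm{err}(f)\ge\frac12-O\!\left(\sqrt{\frac{\log q}{q}}\right)-k^{-\Omega(1)} .$$

*(b) Fix an odd $q\ge3$, and partition the patches into $q$ sets whose sizes differ by at most one. Suppose each $\varphi_j(Z_j,\cdot)$ is a sum of functions that each ignore at least one of these sets. Then $\mathrm{err}(f)\ge1/(q2^q)-o(1)$.*

The number of summands is unrestricted, so pooling and weight sharing are free. Part (a) applies to the CNTK of any depth with small receptive fields and a linear readout. Part (b) allows each summand to see 99% of the image.

**Theorem 3** (Arbitrary features and kernels). *Let $f$ be any fixed-feature model of size $N\le2^{k^{1/40}}$, and let $p\le k^{1/40}$ be a positive integer.*

*(a) We have*
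$$\Pr\Big[yf(X)>2^{-p}\sum_j|\theta_j\varphi_j(Z_j,X)|\Big]\le\frac12+k^{-\Omega(1)} .$$

*(b) Multiply each weight by an independent uniform variable in $[1-2^{-p},1+2^{-p}]$. The resulting score $\tilde f$ has $\mathrm{err}(\tilde f)\ge\frac12-k^{-\Omega(1)}$.*

These conditions concern relative precision only. Features and weights may range over any number of orders of magnitude.

**Fixed features cannot detect the signal.** Both theorems follow from one statement. Let $\mathbb E_{I,y}$ denote expectation when the test image has label $y$ and its signal is uniform on $I\subseteq[k]$. Let $\mathbb E_\varnothing$ denote expectation when all $k$ test patches are distractors. The training sample always comes from $\mathcal D$.

A *ratio test of degree $\Delta$* is a quotient $R=A/Q$ of polynomials of degree at most $\Delta$ with $|A|\le Q$ on $\mathbb R^m$. We set $0/0=0$.

**Lemma 2.** *Let $f_1,\dots,f_m$ be fixed-feature models of size $N$ on a common sample. Let $R$ be a ratio test with $\Delta\log(mNk)\le k^{1/18}$. For $y\in\{\pm1\}$ and $|I|\ge k^{9/10}$,*
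$$\big|\mathbb E_{I,y}R(f_1,\dots,f_m)-\mathbb E_\varnothing R(f_1,\dots,f_m)\big|\le k^{-\Omega(1)} .$$

To prove it, we hide one probe patch for each even value that an inner product $x\cdot x'$ could take. The probe for the true value has full contrast, and the others blend in with the distractors. Detecting the signal therefore computes $H_n(x,x')$, which the next lemma forbids.

**Lemma 3.** *There are absolute constants $C,c_0>0$ such that, if $A,Q$ are real $2^n\times2^n$ matrices of rank at most $r$ with $|A|\le Q$ entrywise, then*
$$\left|\mathbb E_{x,x'}\,H_n(x,x')\frac{A(x,x')}{Q(x,x')}\right|\le C\left(\frac{\log(2+r)}{\sqrt n}\right)^{c_0}.$$

The proofs are in Appendix B. Their one deep external input is the geometric theorem stated in Section B.1.

## 6 Conclusion

Learning one filter and one threshold gives an exponential advantage in classification error. The advantage holds over all local fixed features with arbitrary weights, and over all kernels whose predictions survive tiny relative perturbations of the weights.

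We leave open the case of features that see the entire image and are combined with cancellation of more than $k^{1/40}$ bits. It is an instance of the sign-rank question raised by Kamath et al. [2020] and Wunderlich [2026, Section 7]. Our results are asymptotic, and the constants in Lemma 3 are very large.

## A Full proofs for Section 4

### A.1 Notation

The network is odd, so we may replace $(X,y)$ by $(yX,1)$. Write $\mathbf w=c\,\mathbf w_\star+\mathbf v$ with $\mathbf v\perp\mathbf w_\star$, and put
$$z_i=\langle\mathbf w_\star,X_i\rangle,\quad \xi_i=\langle\mathbf v,X_i\rangle,\quad u_i=cz_i+\xi_i,\quad S_i=\phi_b(u_i),\quad \pi(s)=\frac1{1+e^s}.$$
Call $(\mathbf w,b)$ *regular* if
$$c>0,\qquad\|\mathbf v\|\le c,\qquad-(1-\gamma/5)c\le b\le2c/k .$$

At a regular point, let $\tilde{\mathbb E}$ denote expectation conditioned on $|z_i-a_i|\le\gamma/20$ and $|\xi_i|\le c\gamma/20$ for all $i$. This event fails with probability $e^{-k^{\Omega(1)}}$. Given $i^\star$, the patches remain independent, the distractors remain symmetric, and $z_i$ remains independent of $\xi_i$. Under the conditioning:

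- the signal has $z_{i^\star}\ge1-\gamma/20$, and only its first ReLU is active;
- each distractor has $|z_i|\le\tau$, $|u_i|<\tau c$ and $|S_i|\le2c$.

Let $\bar g$ be the conditional mean of the loss gradient, let $\bar g_c=\langle\bar g_{\mathbf w},\mathbf w_\star\rangle$, and let $G=\tilde{\mathbb E}\pi(f)$.

For a distractor $i$, define
$$\chi(s)=\tfrac12\tilde{\mathbb E}[\pi(f-S_i-s)-\pi(f-S_i+s)].$$
This function is odd and nondecreasing, and $|\chi(s)|\le|s|/4$. Negating $X_i$ shows that, for any odd function $F$ of $X_i$,
$$\tilde{\mathbb E}[\pi(f)F]=-\tilde{\mathbb E}[\chi(S_i)F].\tag{1}$$

### A.2 The gradient at regular points

**Lemma 1** (Full). *At a regular point:*

*(i) $-(\bar g_c-\tau\bar g_b)\ge2\gamma G/5$.*

*(ii) The part of $\bar g_{\mathbf w}$ orthogonal to $\mathbf w_\star$ is $\lambda\mathbf v$ for some $\lambda\in[0,k]$.*

*(iii) The quantity $-(\bar g_b/k+(1-\gamma/4)\bar g_c)$ is at least $-2kc$, and is nonnegative if $b\le-\tau c$.*

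*Proof.* (i) The left side equals $\sum_i\tilde{\mathbb E}[\pi(f)D_i]$, where
$$D_i=\mathbb 1\{u_i+b>0\}(z_i-\tau)+\mathbb 1\{-u_i+b>0\}(z_i+\tau).$$
The signal has $D_{i^\star}\ge2\gamma/5$. By (1), it suffices to show $-\tilde{\mathbb E}[\chi(S_i)D_i]\ge0$ for each distractor.

When exactly one ReLU is active, $-\chi(S_i)D_i\ge|\chi(S_i)|(\tau-|z_i|)\ge0$. This settles the case $b\le0$.

If $b>0$, both ReLUs are active on $|u_i|<b$. There $|D_i|=2|z_i|\le\gamma$ and $|S_i|\le2b$, so this event contributes at least $-\gamma\chi(2b)$. The event $1/4\le|z_i|\le1/2$ has probability at least $1/5$. On it exactly one ReLU is active, $|S_i|\ge2b$ and $\tau-|z_i|\ge1/4$. It contributes at least $\chi(2b)/20$, so the total is nonnegative.

(ii) By symmetry, $\bar g_{\mathbf w}\in\mathrm{span}\{\mathbf w_\star,\mathbf v\}$. Let $h(u)=\chi(\phi_b(u))\phi_b'(u)\mathbb 1\{|u|\le c\}$. It is odd and lies in $[0,c]$ for $u>0$. The density $\rho$ of $cz_i$ for a distractor is symmetric, unimodal and at most $1/c$. Hence for $s\ge0$,
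$$\bar h(s):=\tilde{\mathbb E}\,h(cz_i+s)=\int_0^\infty h(u)\big(\rho(u-s)-\rho(u+s)\big)\,du\in[0,2s].$$
By (1), a distractor contributes $\tilde{\mathbb E}[\xi_i\bar h(\xi_i)]\in[0,2\sigma^2\|\mathbf v\|^2]$ to $\langle\bar g_{\mathbf w},\mathbf v\rangle$. The signal contributes $-\tilde{\mathbb E}[\pi(f)\xi_{i^\star}]\in[0,\sigma^2\|\mathbf v\|^2/4]$, since $\pi$ is decreasing and $1/4$-Lipschitz. Summing gives the claim.

(iii) The signal's contribution is nonnegative. By (1), each distractor contributes at most $c$ in absolute value to each of $\bar g_c$ and $\bar g_b$. If $b\le-\tau c$, all distractors are inactive. ∎

### A.3 Proof of Theorem 1

Set $\delta=k^{-13}$, so $T\delta=k^{-5}$. Each coordinate of a sample gradient is sub-Gaussian with parameter $O(k)$. With polynomial batches, the following therefore hold simultaneously with probability at least $1-e^{-k}$.

- At every regular iterate up to time $T$, $\|\hat g-\bar g\|\le\delta$.
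- We have $\|\mathbf w_0\|\le\eta\delta$, and the first gradient is within $\delta$ of $-(\mathbf w_\star,\beta)/2$ for some $|\beta|\le1$.

For the second item, take $\sigma_0$ to be a small enough inverse polynomial. Then $\pi(f_0)=1/2+O(|f_0|)$, and the distractor terms of $\nabla f_0$ have mean zero.

Let $\Psi=c-k\tau b$ and $\Gamma=b+(1-\gamma/4)c$. We claim that for $1\le t\le T+1$,
$$\Psi_t\ge\eta\gamma/5-2t\eta\delta,\qquad\|\mathbf v_t\|\le(t+1)\eta\delta,\qquad\Gamma_t\ge-2t\eta\delta .\tag{2}$$
The description of the first gradient gives (2) at $t=1$, since $\Psi_1\ge\eta(1-\tau)/2-3\eta\delta$.

Suppose (2) holds at time $t$. The identity $c\,(1+k\tau(1-\gamma/4))=\Psi+k\tau\Gamma$ gives $c_t\ge\eta/k^2$. With this, (2) implies that the iterate is regular. Lemma 1(i) gives
$$\Psi_{t+1}-\Psi_t\ge2\eta\gamma G_t/5-2\eta\delta,\tag{3}$$
and Lemma 1(ii) gives $\|\mathbf v_{t+1}\|\le\|\mathbf v_t\|+\eta\delta$.

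If $b_t\le-\tau c_t$, Lemma 1(iii) gives $\Gamma_{t+1}\ge\Gamma_t-2\eta\delta$. Otherwise $\Gamma_t\ge\gamma c_t/4\ge2\eta kc_t$, and it gives $\Gamma_{t+1}\ge-2\eta\delta$. This proves (2).

Now let $M_t=\|\mathbf w_t\|^2+kb_t^2$. By homogeneity, $-\langle\hat g,(\mathbf w,b)\rangle$ is an average of terms $s\pi(s)\le1$. Also $\|\hat g\|=O(k)$ along the trajectory. So
$$M_{t+1}-M_t\le2\eta+O(\eta^2k^2)\le3\eta,\qquad \Psi_{T+1}\le\sqrt{(k+1)M_{T+1}}\le3\sqrt{k\eta T}.$$
Summing (3),
$$\frac1T\sum_{t=1}^TG_t\le\frac{15}{2\gamma}\sqrt{\frac k{\eta T}}+\frac{5\delta}\gamma=O(k^{-7/4}).$$
Finally, $\mathrm{err}(f_t)\le2G_t+e^{-k^{\Omega(1)}}$. ∎

## B Full proofs for Section 5

### B.1 The geometric input

A *placed tensor* is a complex tensor with one finite-dimensional factor at each of finitely many sites in the plane. A *wire* with $D$ labels joining $p$ and $p'$ is $\sum_{i\le D}e_i^{(p)}\otimes e_i^{(p')}$. We use the following result of OpenAI [2026], in the form given by Wunderlich [2026, Section 3]. Properties (P1)–(P3) are his rules 1–3, and (P4) is his Lemma 3.1 with the divisible error set to zero.

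**Fact.** *There is a function $\mathcal P$ from placed tensors to $\mathbb R\cup\{-\infty\}$, with $\mathcal P(0)=-\infty$, such that:*

*(P1) A wire has value $\|p-p'\|\log D$, and $\mathcal P(T\otimes T')\le\mathcal P(T)+\mathcal P(T')$.*

*(P2) Linear maps at individual sites, including contractions, do not increase $\mathcal P$. Trivial factors and nonzero scalars preserve it.*

*(P3) If $T_1,\dots,T_a$ have the same format, on sites whose convex hull has semiperimeter $s>0$, then $\mathcal P(\sum_iT_i)\le\max_i\mathcal P(T_i)+s\log a$.*

*(P4) Let $Y$ swap two $\ell$-bit registers. Place its inputs at the top corners and its outputs at the bottom corners of a rectangle of height $3$ and width $\omega\in(0,1]$. If $Y'$ has entries in $2^{-6\ell}\mathbb Z$ and $\|Y'-Y\|_F\le\|Y\|_F/64$, then $\mathcal P(Y')\ge2\ell\sqrt{9+\omega^2}-32$.*

Property (P4) extends to every rational $Y'$ with $\|Y'-Y\|_F<\|Y\|_F/64$. Indeed, multiplying by a scalar close to $1$ makes $Y'$ dyadic. Tensor it with an exact swap on $\ell'$ bits, with $\ell'$ large. The relative error is unchanged, and (P4) applies on $\ell+\ell'$ bits. By (P1), the extra factor contributes at most $2\ell'\sqrt{9+\omega^2}$.

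For a $2^\ell\times2^\ell$ matrix $W$, let $C(W)$ be the two-register diagonal operator with diagonal entries $W(x,x')$. Place it on a rectangle of height $1$ and width $\omega$, with each output below its input. Define
$$\kappa(W)=\mathcal P(C(W))-2\ell,$$
maximized over the three unit-height slices of the rectangle in (P4).

Let $\ell=nt$, and view $(x,x')$ as a word $(z_1,\dots,z_t)$ over the alphabet $\mathcal A=(\{0,1\}^n)^2$. The next lemma collects constructions from Wunderlich [2026, Sections 5.2 and 6].

**Lemma 4.**

*(i) $\kappa(\sum_{i\le a}W_i)\le\max_i\kappa(W_i)+2\log a$.*

*(ii) If $g$ depends only on the letters in $I\subseteq[t]$, the entrywise product satisfies $\kappa(gV)\le|I|n\omega^2+\omega\log\operatorname{rank}V$.*

*(iii) If $W$ is nonzero on at most a $2^{-s}$ fraction of its entries, then $\kappa(W)\le2\ell\omega^2-s/2$.*

*(iv) If $W$ is rational, $|W|\le1$ and $\nu=\mathbb E[H_\ell W]>0$, then $\kappa(W)\ge\ell\omega^2/10-4\log(1/\nu)-O(\log(2\ell))$.*

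*Proof.* (i) This is (P3).

(ii) Route the blocks outside $I$ vertically, at cost $2n$ each. Route the blocks in $I$ from all four corners to the center, at cost $2n\sqrt{1+\omega^2}\le2n+n\omega^2$ each. At the center, check that inputs equal outputs and multiply by $g$. A wire along the top edge carries the index of a rank decomposition of $V$.

(iii) Send the index of a nonzero entry along a central vertical wire of length $1/2$, inserting its coefficient at one endpoint. Each endpoint sends $x$ and $x'$ to its two nearest corners. The cost is at most $(2\ell-s)/2+\ell\sqrt{1+4\omega^2}\le2\ell-s/2+2\ell\omega^2$.

(iv) The signed translate $(-1)^{u\cdot x'+u'\cdot x+u\cdot u'}W(x+u,x'+u')$ has the same $\kappa$ as $W$, by (P2). Its mean over uniform $u,u'\in\mathbb F_2^\ell$ is $\nu H_\ell$. By Hoeffding's inequality and a union bound, some average of $a=O(\ell/\nu^2)$ translates, divided by $\nu$, is a rational matrix $M$ with $|M-H_\ell|\le1/200$ entrywise. By (i), $\kappa(M)\le\kappa(W)+2\log a$.

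Conjugating $C(H_\ell)$ by $2^{-\ell/2}H_\ell$ on one register gives the operator that adds the other register to it. Three alternating additions make the swap $Y$. Replacing $C(H_\ell)$ by $C(M)$ three times gives a rational $Y'$ with
$$\frac{\|Y'-Y\|_F}{\|Y\|_F}\le\|Y'-Y\|_{\rm op}\le1.005^3-1<\frac1{64}.$$
Stacking the three slices and applying (P1), (P2) and (P4),
$$6\ell+3\kappa(M)\ge2\ell\sqrt{9+\omega^2}-32 .$$
Hence $\kappa(M)\ge\ell\omega^2/10-11$. ∎

### B.2 Ratios of low-rank matrices

*Proof of Lemma 3.* Add a small constant to $Q$, and then perturb the rank factorizations to rational ones. This raises the rank bound by one and changes the correlation arbitrarily little. So assume that $A,Q$ are rational of rank at most $r$, with $|A|<Q$. Put $R=A/Q$. Negating $A$ if necessary, assume $\mu=\mathbb E[H_nR]>0$. Set
$$\alpha=60+80\log(1/\mu),\qquad K=\lceil e\,2^{80\alpha}\rceil,\qquad\omega=\sqrt{\alpha/n}.$$
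We show that
$$\omega K\log(2r)\ge1.\tag{4}$$
This proves the lemma, since $\sqrt\alpha K$ is bounded by a fixed polynomial in $1/\mu$. We may assume $\omega\le1$.

Let $m=|\mathcal A|$. We let $t\to\infty$ through multiples of $m$, with everything else fixed, and put $h=Kt/m$.

**Step 1: a multiplicity cutoff.** This step is Lemma 4.1 of Wunderlich [2026], adapted to general $\mu$. For $J\subseteq[t]$, let $F_J$ indicate that no letter occurs more than $h$ times among $(z_i)_{i\in J}$. Put
$$F=F_{[t]},\qquad g_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F_J .$$
Then $F=\sum_Ig_I$, $g_\emptyset=1$ and $|g_I|\le2^{|I|}$.

Suppose some letter occurs between $1$ and $h$ times in $I$. Toggling one of its positions pairs off the terms of $g_I$, so $g_I=0$. Thus if $|I|=j>0$ and $g_I\ne0$, then $j>h$ and $I$ contains at most $j/h$ distinct letters. A union bound over sets of letters gives
$$\sum_{|I|=j}\Pr[g_I\ne0]\le\binom tj2^m\Big(\frac j{Kt}\Big)^j\le2^m(e/K)^j .\tag{5}$$

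Let $W=F\prod_iR(z_i)$, so $|W|\le1$. Expanding $F$ and using the independence of the letters,
$$\big|\mu^{-t}\,\mathbb E[H_\ell W]-1\big|\le2^m\sum_{j>h}\Big(\frac{2e}{K\mu}\Big)^j\longrightarrow0 .$$
Lemma 4(iv) therefore gives
$$\kappa(W)\ge\alpha t/10-4t\log(1/\mu)-o(t).\tag{6}$$

**Step 2: under the cutoff, the reciprocal is a polynomial.** Consider the formal power series
$$\frac{\prod_{a\in\mathcal A}(1+\zeta Q(a))^h}{\prod_{i=1}^t(1+\zeta Q(z_i))},$$
and let $E(z)$ be its coefficient of $\zeta^{(K-1)t}$. The numerator does not depend on the word. So $E$ is a fixed polynomial of total degree at most $(K-1)t$ in $Q(z_1),\dots,Q(z_t)$.

When $F=1$, the denominator divides the numerator. The quotient has degree $(K-1)t$, so $E$ is its leading coefficient:
$$E(z)=\frac{\prod_aQ(a)^h}{\prod_iQ(z_i)} .$$
Consequently $W=FV$, where $V=E\prod_iA(z_i)/\prod_aQ(a)^h$.

The matrix $V$ is a linear combination of at most $\binom{Kt}t\le2^{Kt}$ entrywise products, each with at most $Kt$ factors of rank at most $r$. Hence
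$$\operatorname{rank}V\le(2r)^{Kt},$$
whatever the sizes of the entries of $A$ and $Q$.

**Step 3: comparison.** Let $F^0=\sum_{|I|\le t/20}g_I$. By Lemma 4(i) and (ii),
$$\kappa(F^0V)\le\alpha t/20+\omega Kt\log(2r)+2t .$$
By (5), $F\ne F^0$ on at most a fraction $2^{m+1}(e/K)^{t/20}\le2^{m+1-4\alpha t}$ of the words. Lemma 4(iii) gives $\kappa((F-F^0)V)\le(m+1)/2$.

Add the two pieces using Lemma 4(i), compare with (6), and let $t\to\infty$. This gives
$$\omega K\log(2r)\ge\alpha/20-4\log(1/\mu)-2=1,$$
which is (4). ∎

### B.3 Hiding an inner product in an image

*Proof of Lemma 2.* Let $n=\lfloor k^{1/8}/2\rfloor$, so $n^{-2}\ge4\gamma$. Using shared randomness, we build a test image from $x\in\{0,1\}^n$, and a pattern and training sample from $x'\in\{0,1\}^n$. Let $S=x\cdot x'\in\{0,\dots,n\}$.

**Step 1: the construction.** Put $\mathbf p_j(x)=(x,-j)^{\otimes2}$ and $\mathbf q(x')=(x',1)^{\otimes2}$. Then
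$$\langle\mathbf p_j,\mathbf q\rangle=(S-j)^2,\qquad\|\mathbf p_j\|\le2n^2,\qquad\|\mathbf q\|\le2n .$$
Embed these vectors in $\mathbb R^d$, orthogonally to two orthonormal vectors $\mathbf e_0,\mathbf e_1$. Define
$$\mathbf w'=\sqrt{1-k^{-2}}\,\mathbf e_0+\frac{\mathbf q(x')}{2nk}+s(x')\,\mathbf e_1,\qquad\bar{\mathbf e}=\frac{\mathbf e_0}{\sqrt{1-k^{-2}}},$$
where $s(x')\ge0$ makes $\mathbf w'$ a unit vector.

Assign the even numbers $j\in\{0,\dots,n\}$ to distinct uniformly random positions in $I$, which we call probes. At the position $i$ of probe $j$, put $\mathbf u_i=y\,(\bar{\mathbf e}-(2k/n)\mathbf p_j(x))$. Then
$$\langle\mathbf u_i,\mathbf w'\rangle=y\big(1-(S-j)^2/n^2\big).$$
At every other position put $\mathbf u_i=a_i\bar{\mathbf e}$, with an independent distractor contrast $a_i$. Draw a Haar orthogonal matrix $O$ and set
$$X_i=O\mathbf u_i+\epsilon_i,\qquad\mathbf w_\star=O\mathbf w'.$$
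The image does not depend on $x'$. The pattern does not depend on $x$ and is uniform on the sphere. Fix $x,x'$ in Steps 2–4.

**Step 2: the component along $\mathbf w_\star$.** If $S$ is even, one probe has contrast exactly $y$, and its position is uniform in $I$. If $S$ is odd, there is no such probe. All other probes have contrast $|a|\le1-4\gamma$.

For such $a$, the density of $\mathcal N(a,\sigma^2)$ is at most $2/\sigma$ times the density of a distractor's component along $\mathbf w_\star$. To see this, restrict the distractor's contrast to $[a-\sigma,a+\sigma]$, pair opposite offsets, and use $\cosh\ge1$.

Planting one such probe uniformly among at least $|I|-n$ independent distractors therefore has $\chi^2$-divergence at most $2/(\sigma(|I|-n))$ from not planting it. Remove these probes one at a time. The total variation cost is $O(n/\sqrt{\sigma|I|})=O(k^{-3/40})$.

**Step 3: the orthogonal component.** Condition on $\mathbf w_\star$ and all $\mathbf u_i$. In coordinates on $\mathbf w_\star^\perp$, the image is $UO'+\sigma\Xi$. Here $O'$ is Haar in dimension $d-1$, $\Xi$ is standard Gaussian, and
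$$\|U\|_F^2\le4k+n(2+4nk)^2\le k^{5/2}.$$
This component is conditionally independent of the one in Step 2. Its divergence from $\sigma\Xi$ satisfies
$$1+\chi^2=\mathbb E\,e^{\operatorname{tr}(U^\top UO')/\sigma^2}\le\mathbb E\,e^{\|U\|_F^2O'_{11}/\sigma^2}\le\exp\frac{\|U\|_F^4}{2\sigma^4(d-1)}=1+O(1/k).$$
The first inequality diagonalizes $U^\top U$ and applies Jensen's inequality. The second is the sub-Gaussian bound for a coordinate of a random unit vector.

Thus $(\mathbf w_\star,X)$ is within $k^{-\Omega(1)}$ in total variation of its law under $\mathbb E_{I,y}$ when $S$ is even, and of its law under $\mathbb E_\varnothing$ when $S$ is odd.

**Step 4: the training sample.** Let $\mathcal D_0$ be the data distribution with pattern $O\mathbf e_0$, which does not depend on $x$ or $x'$. Let $\Lambda=d\mathcal D/d\mathcal D_0$. Since $\|\mathbf w_\star-O\mathbf e_0\|^2\le2/k^2$, revealing the contrasts gives
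$$\mathbb E_{\mathcal D_0}\Lambda^2\le e^{2/(k\sigma^2)}\le2 .$$

Let $B=Nk$. For each of the $N$ examples, include $B^2$ independent draws from $\mathcal D_0$ in the shared randomness. Accept each draw with probability $\min(\Lambda,B)/B$. Select the first accepted draw, or the first draw if none is accepted.

An accepted draw is within $\mathbb E(\Lambda-B)_+\le2/B$ of $\mathcal D$ in total variation. No draw is accepted with probability at most $e^{-B/2}$. So, conditionally on $O$ and the test image, the selected sample is within $3/k$ of $\mathcal D^N$.

**Step 5: rank.** Fix all the randomness, including that of the weights. The weights and the selected indices are now functions of $x'$. For each of the $NB^2$ candidate examples, the corresponding feature value is a function of $x$. So each $f_l$ is a matrix in $(x,x')$ of rank at most $NB^2$.

The numerator and denominator of $R(f_1,\dots,f_m)$ then have rank at most $r=(1+mNB^2)^\Delta$. Since $\log r=O(k^{1/18})$ and $\sqrt n=\Theta(k^{1/16})$, Lemma 3 gives $|\mathbb E_{x,x'}[H_nR]|\le k^{-\Omega(1)}$.

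Now average over the fixed randomness. By Steps 2–4 and $\mathbb EH_n=2^{-n}$, the correlation equals $\frac12(\mathbb E_{I,y}R-\mathbb E_\varnothing R)\pm k^{-\Omega(1)}$. ∎

### B.4 Local features

Given disjoint sets of patches $I_1,\dots,I_q$ and $s\in\{\pm1\}^q$, let $s\cdot X$ multiply the patches in $I_j$ by $s_j$. If $X$ has label $+1$ and its signal is uniform in $I_i$, then $s\cdot X$ has the corresponding law with label $s_i$. Each $f(s\cdot X)$, and each fixed linear combination of these scores, is a fixed-feature model of size $N$.

*Proof of Theorem 2(a).* Cut $[k]$ into $2q$ intervals whose lengths differ by at most one. Let $I_1,\dots,I_q$ be the odd-numbered ones. No receptive field meets two of them, so
$$f(s\cdot X)=o_0+\sum_{j=1}^qs_jo_j,$$
where each $o_j=o_j(X)$ is a fixed-feature model of size $N$. For $o_i\ne0$ define
$$R_i=\Big(1+\sum_{j=1}^q\frac{o_j^2}{o_i^2+o_j^2}\Big)^{-1},$$
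and set $R_i=0$ otherwise. If $|o_i|$ is the $l$-th largest of $|o_1|,\dots,|o_q|$, then $R_i\le2/(l+2)$. Hence $\sum_iR_i\le2\log q$ for every image.

Esseen's concentration inequality [Esseen, 1968] implies that, for independent uniform signs $s_j$ and any reals $b_j$,
$$\Pr\Big[\big|b_0+\sum_{j\ge1}s_jb_j\big|\le1\Big]=O\Big(\big(1+\sum_{j\ge1}\min(1,b_j^2)\big)^{-1/2}\Big).$$
Therefore
$$\mathbb E_s[s_i\,\mathrm{sign}f(s\cdot X)]\le\mathbb 1\{o_i\ne0\}\Pr_s\Big[\big|o_0+\sum_{j\in[q]\setminus\{i\}}s_jo_j\big|\le|o_i|\Big]=O(\sqrt{R_i}).$$

Put $r_{ij}=o_j^2/(o_i^2+o_j^2+\varepsilon)$. Then $2r_{ii}/(1+\sum_jr_{ij})$ is a ratio test of degree $2q$, and it tends to $R_i$ as $\varepsilon\downarrow0$. Since $2q\log(qNk)=O(k^{1/20})$ and $|I_i|\ge k^{9/10}$, Lemma 2 and dominated convergence give
$$\frac1q\sum_i\mathbb E_{I_i,+}R_i\le\frac1q\,\mathbb E_\varnothing\sum_iR_i+k^{-\Omega(1)}\le\frac{2\log q}q+k^{-\Omega(1)} .$$
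By Jensen's inequality,
$$\frac1q\sum_i\mathbb E[y\,\mathrm{sign}f\mid i^\star\in I_i]\le O\big(\sqrt{\log q/q}\big)+k^{-\Omega(1)} .$$
The same holds for the even-numbered intervals. Each interval contains the signal with probability $1/(2q)+O(1/k)$, and $\mathrm{err}(f)\ge(1-\mathbb E[y\,\mathrm{sign}f])/2$. ∎

*Proof of Theorem 2(b).* Let $I_1,\dots,I_q$ be the given sets. Every summand ignores some $s_i$, so the vector $F=(f(s\cdot X))_s$ lies in
$$\mathcal F=\Big\{F\in\mathbb R^{\{\pm1\}^q}:\ \sum_sF(s)\prod_is_i=0\Big\}.$$
Let $\mathcal K_i$ be the set of unit vectors in $\mathcal F$ for which the numbers $s_iF(s)$ are all nonnegative or all nonpositive. These sets are nonempty, closed and symmetric.

Their intersection is empty. Indeed, a vector in all of them has $s_is_i'=\mathrm{sign}(F(s)F(s'))$ for all $i$ and all $s,s'$ in its support. So it is supported within a pair $\{s,-s\}$, with $F(s)F(-s)\le0$. Since $q$ is odd, the two terms in the sum defining $\mathcal F$ cannot cancel.

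Hence $\psi_i=1-\mathrm{dist}(\cdot,\mathcal K_i)/\sum_j\mathrm{dist}(\cdot,\mathcal K_j)$ is an even continuous function from the unit sphere to $[0,1]$. It equals $1$ on $\mathcal K_i$, and $\sum_i\psi_i=q-1$.

Fix $\varepsilon>0$. By the Stone–Weierstrass theorem, $\psi_i$ is within $\varepsilon$ of an even polynomial with values in $[0,1]$ on the sphere. Homogenizing it gives a ratio test $R_i(F)=A_i(F)/\|F\|^\Delta$, where $\Delta$ is even and depends only on $q$ and $\varepsilon$.

Let $\mathrm{err}_i$ be the error given $i^\star\in I_i$. If all $2^q$ images $s\cdot X$ are classified correctly, then $F/\|F\|\in\mathcal K_i$. By a union bound and Lemma 2,
$$1-2^q\,\mathrm{err}_i-\varepsilon\le\mathbb E_{I_i,+}R_i\le\mathbb E_\varnothing R_i+o(1).$$
Averaging over $i$ gives $2^q\,\mathrm{err}(f)\ge1/q-2\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

### B.5 Arbitrary features

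*Proof of Theorem 3.* (a) We prove this for all $p\le3k^{1/40}$. The score $g=\sum_j|\theta_j|\,|\varphi_j(Z_j,X)|$ is itself a fixed-feature model of size $N$, and $|f|\le g$. Following Newman [1964] and Beigel et al. [1995], put
$$\Phi(f,g)=\prod_{j=0}^p(f+2^{-j}g)^{2\lceil\log k\rceil},\qquad R=\frac{\Phi(f,g)-\Phi(-f,g)}{\Phi(f,g)+\Phi(-f,g)} .$$
This is a ratio test, odd in $f$, with $\Delta\log(2Nk)=O(k^{1/20}\log k)$. Applying Lemma 2 with $I=[k]$ and both labels gives $\mathbb E[yR]\le k^{-\Omega(1)}$.

Suppose $2^{-p}g<f\le g$. Every ratio $|2^{-j}g-f|/(2^{-j}g+f)$ is at most $1$, and one of them is at most $1/3$. So $R\ge1-2/k$. If $P$ denotes the probability in (a), it follows that
$$P(1-2/k)-(1-P)\le\mathbb E[yR]\le k^{-\Omega(1)},$$
which proves (a).

(b) The perturbed score $\tilde f$ is a fixed-feature model, and its corresponding sum of absolute terms satisfies $\tilde g\le2g$. If $g=0$, then $\tilde f=0$, which is an error.

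Otherwise some term of $f$ has absolute value at least $g/N$. Conditioned on everything except this term's multiplier, $\tilde f$ is uniform on an interval of length at least $2^{1-p}g/N$. So with probability at least $1-1/k$,
$$|\tilde f|>\frac{2^{-p}g}{Nk}\ge2^{-p'}\tilde g,\qquad\text{where }p'=p+\lceil\log(2Nk)\rceil\le3k^{1/40}.$$
Part (a) applied to $\tilde f$ now gives $\Pr[y\tilde f>0]\le\frac12+k^{-\Omega(1)}$. ∎
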